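\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\tilde O}
\newcommand{\one}{\mathbf 1}

\title{\LARGE\bf On the Noise Floor of Distributed Stochastic Bilevel
Optimization without Local Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Regularized gradient aggregation applies to bilevel problems over undirected
networks even when only the sums of the local functions are convex. We ask how
small the regularization weight $\lambda$ may be in comparison with the gradient
noise level $\sigma$. For a constant step size, Gaussian noise, and a lower level
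that is strongly convex across an affine solution set, we show that the
worst-case distance to the bilevel solution settles at
$\lambda+\sigma/\sqrt\lambda+\sigma^{1+2\nu}/\lambda$, up to a factor
$\sigma^{-o(1)}$. Here $\nu$ is the H\"older exponent of the local lower-level
Hessians. The last term is the price of local nonconvexity, which turns zero-mean
noise into a drift along the solution set. A Taylor estimate gives the exponent
$1+\nu$ for this drift. We prove that the noise itself cancels the leading part,
so that $\nu$ counts twice. As a result, the choice $\lambda=\sigma^\gamma$ is
consistent in the worst case exactly when $0<\gamma<\min\{2,1+2\nu\}$. The lower
bound holds, for almost all noise variances, on every network of at least three
agents that does not average exactly in one round.
\end{abstract}

\section{INTRODUCTION AND RELATED WORK}

Consider $n$ agents that cooperate to solve
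\begin{equation}\label{eq:prob}
 \min_{x\in\R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x)
 \quad\text{such that}\quad
 x\in\arg\min g,\qquad g:=\frac1n\sum_{i=1}^n g_i .
\end{equation}
Agent $i$ sees noisy gradients of $f_i$ and $g_i$ and talks only to its
neighbors. The function $f$ is strongly convex and $g$ is convex, but the local
functions need not be convex. One example is minimum-norm regression with
rank-deficient data, in which the agents hide their losses by adding functions
that sum to zero, as in \cite{gade}.

For this setting Tak and Baranwal \cite{tak} propose the Bilevel Distributed
Aggregated Stochastic Gradient (BDASG) algorithm. It is stochastic gradient
tracking \cite{pu} with a constant step, applied to $g+\lambda f$. They take
$\lambda$ small enough to identify the regularized minimizer with the solution of
\eqref{eq:prob}. However, along $\arg\min g$ the only restoring force is
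$\lambda\nabla f$. The local gradients of $g$ cancel there only if all agents
evaluate them at the same point, which noise prevents. This raises a question:
\emph{how small can $\lambda$ be before the way $g$ is divided among the agents,
rather than $f$, decides which minimizer is selected?}

Regularized tracking with vanishing steps is studied in \cite{yousefian,qiu}, and
its centralized counterpart in \cite{kassing}. Existing constant-step analyses
can be read with a strong convexity modulus of order $\lambda$, leaving aside any
dependence of their admissible steps on $\lambda$. With convex local functions,
\cite{koloskova} gives a root-mean-square distance $O(\sigma/\sqrt\lambda)$ to
the regularized minimizer, as for a single agent. Without local convexity, the
analyses under the Polyak--\L ojasiewicz condition \cite{xin,alghunaim} give
$O(\sigma/\lambda)$. More recent work addresses high-probability guarantees
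\cite{armacki} and the dependence on the network spectrum \cite{spectral}. Finer
steady-state expansions \cite{chen,dieuleveut} use Lipschitz Hessians or more,
and keep the modulus fixed. Noise-induced drift along a manifold of minimizers is
described in \cite{katzenberger,li}, again with higher smoothness. We know of no
earlier result that determines the error in the joint limit $\sigma,\lambda\to0$
without local convexity.

\noindent\textbf{Contributions}: Let the Hessians of the $g_i$ be $\nu$-H\"older,
where $\nu=0$ means only that the gradients are Lipschitz. Put
\begin{equation}\label{eq:floor}
 \mathcal E_\nu(\sigma,\lambda):=\lambda+\frac{\sigma}{\sqrt\lambda}
 +\frac{\sigma^{1+2\nu}}{\lambda}.
\end{equation}
Theorem~\ref{thm:upper} shows that BDASG reaches the error
$\sigma^{-o(1)}\mathcal E_\nu$ in $O(\lambda^{-1}\log(1/\sigma))$ iterations,
with a step size independent of $\sigma$ and $\lambda$. For $\nu>0$ the last term
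improves on both $\sigma/\lambda$ and the term $\sigma^{1+\nu}/\lambda$ that a
pointwise Taylor estimate yields. Theorem~\ref{thm:lower} gives a matching lower
bound. In particular, the centralized requirement $\lambda\gg\sigma^2$ becomes
$\lambda\gg\sigma$ under the smoothness assumed in \cite{tak}, and the
centralized exponent returns precisely at $\nu=1/2$.

The proofs adapt several known ideas. Removing fast variables by a corrector is
classical \cite{kushner}. Freezing coefficients in order to use Gaussian
smoothing follows \cite{fournier}. Comparing such approximations over dyadic time
scales is the idea of stochastic sewing \cite{le}, and we sum the results as for
mixingales \cite{mcleish}. A threshold $1/2$ of the same origin occurs for
diffusions with distributional drift \cite{flandoli}. Our worst-case example is a
ratchet in the sense of \cite{reimann}. No result of \cite{tak} is used.

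\noindent\textbf{Mathematical Notations}: Capital letters $X,Y,\dots$ stack one
vector per agent, with $\|X\|^2=\frac1n\sum_i\|x_i\|^2$. A single vector used in
place of a stack stands for $n$ copies. We write $\bar x$ for the average,
$J=\frac1n\one\one^\top$, and $X^\dagger=(I-J)X$. A superscript $+$ denotes the
next iterate, and $\Delta Z=Z^+-Z$. Finally,
$\|Z\|_{L^p}=(\E\|Z\|^p)^{1/p}$.

\section{PRELIMINARIES AND PROBLEM FORMULATION}

We first record a martingale inequality and the standing assumptions.

\begin{lemma}[Burkholder \cite{burkholder}, with Minkowski's inequality]
\label{lem:burk}
For $p\ge2$ and martingale differences $d_1,\dots,d_t$ in $\R^d$,
$\|\sum_jd_j\|_{L^p}\le C_{p,d}\sqrt t\,\max_j\|d_j\|_{L^p}$.
\end{lemma}

\begin{assumption}\label{as:net}
The weight matrix $A$ is symmetric and doubly stochastic, with
$\rho:=\|A-J\|<1$. Let $b_i=g_i+\lambda f_i$ and $b=g+\lambda f$, where
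$0<\lambda\le1$. At time $k$ agent $i$ observes
\[
 h_i(k)=\nabla b_i(x_i(k))+\sigma\xi_i(k),\qquad 0<\sigma\le\tfrac12 ,
\]
where the $\xi_i(k)\sim\mathcal N(0,\Sigma_i)$ are independent and
$\Sigma_i\succ0$.
\end{assumption}

\begin{assumption}\label{as:fun}
All $\nabla f_i$ and $\nabla g_i$ are $L$-Lipschitz, and $f$ is $\mu$-strongly
convex. There is a subspace $V$, with orthogonal projector $\Pi$, such that
$g(x+v)=g(x)$ for $v\in V$ and $g$ is $\mu$-strongly convex on $V^\perp$. The
solution $x^*$ of \eqref{eq:prob} satisfies $\|\nabla f(x^*)\|\le L$.
\end{assumption}

\begin{assumption}\label{as:hol}
Either $\nu=0$, or $0<\nu\le1$ and
$\|\nabla^2g_i(x)-\nabla^2g_i(y)\|\le L\|x-y\|^\nu$ for all $i,x,y$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:fun} is stronger than convexity of $g$. It covers a strongly
convex function composed with any linear map, and hence rank-deficient least
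squares. The $g_i$ may vary along $V$. The noise is Gaussian, as in the
experiments of \cite{tak}, whose analysis assumes bounded noise. With
mini-batches, $\sigma^{-2}$ is proportional to the batch size.
\end{remark}

Constants $c,C>0$ may depend on $A,d,\Sigma_i,L,\mu,\nu$, the step size, and the
exponents $p,\eta$ below. They do not depend on $\sigma$, $\lambda$, the initial
point, window lengths, or the particular functions.

\begin{lemma}\label{lem:bias}
The minimizer $x_\lambda^*$ of $b$ satisfies
$\|x^*_\lambda-x^*\|\le L^2\lambda/\mu^2$.
\end{lemma}
\begin{proof}
Let $\delta=x_\lambda^*-x^*$ and $\delta'=(I-\Pi)\delta$. Since
$\Pi\nabla g\equiv0$, the vector $\Pi\nabla f$ vanishes at both points. Thus
$0=\langle\nabla b(x^*_\lambda),\delta\rangle\ge\mu\|\delta'\|^2
+\lambda\langle\nabla f(x^*),\delta'\rangle$, which gives
$\|\delta'\|\le L\lambda/\mu$. Moreover,
$\mu\|\delta\|^2\le\langle\nabla f(x^*_\lambda)-\nabla f(x^*),\delta'\rangle
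\le L\|\delta\|\|\delta'\|$.
\end{proof}

\section{MAIN RESULTS}

Let $\nabla B(X)$, $\Xi$ and $H$ stack the $\nabla b_i(x_i)$, $\xi_i$ and $h_i$.
From a deterministic $X(0)$ and $Y(0)=H(0)$, BDASG iterates
\[
 X^+=AX-\alpha Y,\qquad Y^+=AY+H^+-H .
\]
In terms of $U=Y-H$, which has zero average, this reads
\begin{equation}\label{eq:alg}
 X^+=AX-\alpha(U+H),\qquad U^+=U-(I-A)(U+H).
\end{equation}
Let $\E_k$ denote expectation given $\Xi(0),\dots,\Xi(k-1)$. These variables
determine $X(k)$ and $U(k)$. Put $D_0=1+\|X(0)-x^*\|+\|\nabla B(X(0))\|$.

Throughout this section we translate coordinates so that $x^*_\lambda=0$. Then
\begin{equation}\label{eq:gradb}
 \nabla b(x)=\nabla g((I-\Pi)x)-\nabla g(0)+\lambda(\nabla f(x)-\nabla f(0)),
 \qquad \Pi\nabla f(0)=0 .
\end{equation}
We split the state into a slow variable $s$ and a fast variable $z$:
\[
 s=\Pi\bar x,\qquad z=(u,X^\dagger,W),\qquad u=\bar x-s,\qquad
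 W=U+\nabla B(s)^\dagger .
\]
With $E=H-\nabla B(s)$, the recursion \eqref{eq:alg} becomes
\begin{equation}\label{eq:split}
\begin{aligned}
 \bar x^+&=\bar x-\alpha(\bar E+\nabla b(s)),\\
 (X^\dagger)^+&=AX^\dagger-\alpha(W+E^\dagger),\\
 W^+&=AW-(I-A)E+\Delta(\nabla B(s))^\dagger .
\end{aligned}
\end{equation}
The analysis has three parts. Lemma~\ref{lem:fast} bounds the fast variable.
Lemma~\ref{lem:slow} isolates the force that it exerts on the slow variable.
Theorem~\ref{thm:cancel} shows that most of this force averages out.

\begin{lemma}\label{lem:fast}
There is $\alpha_0=\alpha_0(L,\mu,\rho)\in(0,(1-\rho)/(4L)]$ such that, for
$0<\alpha\le\alpha_0$ and $p\ge2$,
\[
 \lambda\|\bar x(k)\|_{L^p}+\|z_k\|_{L^p}+\|\Delta X(k)\|_{L^p}
 \le C(\sigma+D_0e^{-c\lambda k}).
\]
\end{lemma}
\begin{proof}
Let $q=(\lambda\|\bar x\|,\|u\|,\|X^\dagger\|,\|W\|)$ and $\alpha\le1/(2L)$.
We have
\[
 \|\bar h-\nabla b(\bar x)\|\le2Lq_3+\sigma\|\Xi\|,\quad
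 \|E\|\le2L(q_2+q_3)+\sigma\|\Xi\|,\quad
 \|\Delta s\|\le\alpha(\|E\|+Lq_1).
\]
A gradient step contracts by $1-\alpha\lambda\mu$ for $b$, and by $1-\alpha\mu$
for $g$ on $V^\perp$. Hence \eqref{eq:gradb} and \eqref{eq:split} give
\begin{equation}\label{eq:q}
\begin{aligned}
 q_1^+&\le(1-\alpha\lambda\mu)q_1+\alpha\lambda(2Lq_3+\sigma\|\Xi\|),\\
 q_2^+&\le(1-\alpha\mu)q_2+\alpha(Lq_1+2Lq_3+\sigma\|\Xi\|),\\
 q_3^+&\le\rho q_3+\alpha(q_4+2L(q_2+q_3)+\sigma\|\Xi\|),\\
 q_4^+&\le\rho q_4+Lq_1+6L(q_2+q_3)+3\sigma\|\Xi\|.
\end{aligned}
\end{equation}
Let $\Gamma\ge0$ be the matrix multiplying $q$. Define
\[
 \kappa_1=\frac{4L}\mu,\quad \kappa_2=\frac{2L(\kappa_1+2)}\mu,\quad\kappa_3=1,
 \quad\kappa_4=\frac{2L(\kappa_1+6\kappa_2+6)}{1-\rho},\quad
 \alpha_0=\frac{1-\rho}{2\kappa_4+4L(\kappa_2+1)} .
\]
Substitution gives $\Gamma\kappa\le\kappa-c(\lambda,1,1,1)^\top$. Therefore
$\Gamma^k\kappa\le e^{-c'\lambda k}\kappa$ and
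$\sum_k\Gamma^k(\lambda,1,1,1)^\top\le\kappa/c$. Taking $L^p$ norms in
\eqref{eq:q} and iterating bounds $q$. The bound on $\Delta X$ then follows from
\eqref{eq:split}.
\end{proof}

For the finer estimates let $\alpha\le\alpha_0$, $0<\nu\le1/2$ and
$\sigma^2\le\lambda\le1$. Set
\[
 \beta_*=\max\{\sigma^{1+2\nu},\sigma\sqrt\lambda\}\in[\sigma^2,\sigma],
 \qquad r_t=\sigma\sqrt t .
\]

\begin{definition}
We write $Z_k=\tO(a)$ if, for all $p\ge2$ and $\eta>0$, there is a constant $C$
such that $\|Z_k\|_{L^p}\le C\sigma^{-\eta}a$ for all
$k\ge C\lambda^{-1}\log(D_0/\sigma)$.
\end{definition}

Such bounds multiply, by H\"older's inequality, and absorb powers of
$\log(1/\sigma)$. They survive conditional expectations and time shifts of order
$\lambda^{-1}\log(1/\sigma)$. A sum of $t$ terms of size $\tO(a)$ is $\tO(ta)$,
and it is $\tO(\sqrt t\,a)$ for martingale differences by Lemma~\ref{lem:burk}.
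By Lemma~\ref{lem:fast}, $\lambda s$, $z$ and $\Delta s$ are $\tO(\sigma)$.

Let $\mathcal P_r\varphi(x)=\E\varphi(x+r\omega)$, where $\omega$ is standard
Gaussian on $V$. Differentiating the Gaussian density, and subtracting
$\nabla^2g_i(x)$ under the integral, gives
\begin{equation}\label{eq:heat}
 \|\partial_v\mathcal P_r\nabla^2g_i\|\le Cr^{\nu-1},\qquad
 \|\partial_v\partial_{v'}\mathcal P_r\nabla^2g_i\|\le Cr^{\nu-2}
\end{equation}
for $r>0$ and unit vectors $v,v'\in V$. Define
$Q^i=\mathcal P_\sigma\nabla^2g_i$. This function is $\nu$-H\"older and lies
within $C\sigma^\nu$ of $\nabla^2g_i$. The tuple $Q_k=(Q^i(s_k))_i$ belongs to
the compact convex set $\mathcal K$ of tuples of symmetric matrices with
$\|Q^i\|\le L$, $\bar Q\Pi=0$ and $\bar Q\succeq\mu(I-\Pi)$. Put
\[
 e_i(s,\delta)=\nabla g_i(s+\delta)-\nabla g_i(s)-Q^i(s)\delta .
\]
Regarding $\zeta=(z,z^+,\Delta s)$ as a free variable, with $\Delta s\in V$,
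define
\begin{equation}\label{eq:chi}
 \chi(s,\zeta)=\Big(\Pi e_i(s,u+x_i^\dagger),\ \ e_i(s,\Delta s),\ \
 [Q^i(s+\Delta s)-Q^i(s)]\otimes z^+\Big)_{i=1}^n .
\end{equation}

\begin{lemma}\label{lem:slow}
There are bounded Lipschitz matrix functions $M,K,\Omega$ on $\mathcal K$, with
$M$ symmetric and $\frac12I\preceq M\preceq I$ on $V$, such that
$\theta_k=s_k+K(Q_k)z_k\in V$ and $\psi_k=\Omega(Q_k)\chi(s_k,\zeta_k)$ satisfy
$\psi_k=\tO(\sigma^{1+\nu})$ and
\begin{equation}\label{eq:slow}
 \Delta\theta_k=-\alpha M(Q_k)^{-1}\Pi\big(\lambda\nabla f(\theta_k)
 +\sigma\bar\xi(k)\big)+\psi_k+\tO(\beta_*).
\end{equation}
\end{lemma}
\begin{proof}
For a stack $Z$ let $\Phi Z=\frac\alpha n\sum_i\Pi Q^iZ_i$. Let $\bar e$ be the
average of the $e_i(s,u+x_i^\dagger)$, and let $e'$ stack the $e_i(s,\Delta s)$.
Since $\Pi\nabla g=0$ and $\Pi\bar Q=0$,
\begin{equation}\label{eq:ds}
 \Delta s=-\Phi X^\dagger-\alpha\Pi(\bar e+\lambda\nabla f(s)+\sigma\bar\xi)
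 +\tO(\lambda\sigma).
\end{equation}
Let $R$ be the pseudoinverse of $I-A$. Eliminating $U+H$ from \eqref{eq:alg}
gives the exact identity $X^\dagger=\Delta(\alpha R^2U-RX^\dagger)$. With
$Z=\alpha R^2W-RX^\dagger$, it follows that
\[
 X^\dagger=\Delta Z-\alpha R^2\big((Q^i\Delta s)_i+e'\big)+\tO(\lambda\sigma).
\]
Define $M(Q)v=v-\alpha\Phi R^2(Q^iv)_i$ on $V$. This map is symmetric, and
$\langle v,Mv\rangle=\|v\|^2-\alpha^2\|R(Q^iv)_i\|^2$. The bounds on $M$ follow
from $\|R\|\le1/(1-\rho)$. Substituting in \eqref{eq:ds},
\[
 M\Delta s+\Phi\Delta Z=\alpha\Phi R^2e'
 -\alpha\Pi(\bar e+\lambda\nabla f(s)+\sigma\bar\xi)+\tO(\lambda\sigma).
\]
Set $K(Q)z=M^{-1}\Phi Z$. Then
$\Delta\theta=\Delta s+M^{-1}\Phi\Delta Z+(K(Q^+)-K(Q))z^+$. The function $K$ is
smooth on $\mathcal K$ and $\Delta Q=\tO(\sigma^\nu)$. So the last term equals
$DK(Q)[\Delta Q]z^++\tO(\sigma^{1+2\nu})$. Replacing $\nabla f(s)$ by
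$\nabla f(\theta)$ costs $\tO(\lambda\sigma)$, and $\lambda\sigma\le\beta_*$.
This proves \eqref{eq:slow} with
\[
 \psi=\alpha M^{-1}(\Phi R^2e'-\Pi\bar e)+DK(Q)[\Delta Q]z^+ .
\]
This expression is linear in the entries of $\chi$, with coefficients smooth in
$Q$. Each entry is $\tO(\sigma^{1+\nu})$ by H\"older continuity.
\end{proof}

The pointwise bound on $\psi$ would give the floor $\sigma^{1+\nu}/\lambda$. We
improve it by iteration. For $\beta=\beta(\sigma,\lambda)\in[\beta_*,\sigma]$,
let $\mathcal H(\beta)$ be the statement
\begin{equation}\label{eq:H}
 \lambda\theta_k=\tO(\beta),\qquad
 \sum_{j=k-t}^{k-1}\psi_j=\tO(r_t^{1+\nu}+\beta t)\quad(1\le t\le1/\lambda).
\end{equation}
The iteration rests on the following property, proved in
Theorem~\ref{thm:cancel} below.

\medskip\noindent\textbf{Cancellation of the Drift}: If $\mathcal H(\beta)$
holds, then for $1\le t\le2/\lambda$,
\begin{equation}\label{eq:cancel}
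 \E_{k-t}\psi_k=\tO(\sigma^2r_t^{\nu-1}+\beta'),\qquad
 \beta':=\max\{\beta_*,\ \beta(\sigma^2/\beta)^\nu\}.
\end{equation}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:net}--\ref{as:hol} hold with any $\nu\in[0,1]$. Let
$0<\alpha\le\alpha_0$ and $\sigma^2\le\lambda\le1$. For all $p\ge2$ and $\eta>0$
there is a constant $C$ such that every agent satisfies
\[
 \|x_i(k)-x^*\|_{L^p}\le C\sigma^{-\eta}\,\mathcal E_\nu(\sigma,\lambda)
 \qquad\text{for all } k\ge C\lambda^{-1}\log(D_0/\sigma).
\]
\end{theorem}
\begin{proof}
For $\nu=0$ use Lemmas~\ref{lem:bias} and~\ref{lem:fast}. If $\nu>1/2$, the
bounded Hessians are also $\frac12$-H\"older, and
$\sigma^2/\lambda\le\sigma/\sqrt\lambda$. So let $0<\nu\le1/2$. We show that
$\mathcal H(\beta)$ implies $\mathcal H(\beta')$.

\emph{Step 1: the sums.} Fix $t\le1/\lambda$, and let $t'$ be the least power of
two with $t'\ge t$. Write
\[
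 \psi_j=(\psi_j-\E_{j-1}\psi_j)+\sum_{l=1,2,4,\dots;\ l<t'}
 (\E_{j-l}-\E_{j-2l})\psi_j+\E_{j-t'}\psi_j
\]
and sum over $k-t\le j<k$. The first terms are martingale differences along even
$j$ and along odd $j$, so they contribute $\tO(\sqrt t\,\sigma^{1+\nu})$. The
terms of level $l$ are martingale differences along each residue class modulo
$l$. By \eqref{eq:cancel} they contribute
\[
 \tO\big(\sqrt{tl}\,(\sigma^2r_l^{\nu-1}+\beta')\big)
 =\tO(r_tr_l^\nu+\beta't).
\]
The last terms contribute $\tO(r_t^{1+\nu}+\beta't)$. There are
$O(\log(1/\sigma))$ levels, so the second part of $\mathcal H(\beta')$ holds.

\emph{Step 2: the slow variable.} Let
$d_j=\Delta\theta_j+\alpha\lambda M(Q_j)^{-1}\Pi\nabla f(\theta_j)$. For
$t\le1/\lambda$ we have $r_t\le\sigma/\sqrt\lambda\le\min\{1,\beta'/\lambda\}$.
By \eqref{eq:slow} and Step~1, any sum of at most $1/\lambda$ consecutive $d_j$
is therefore $\tO(\beta'/\lambda)$. Fix $p$ and $\eta$, and choose
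$k_0=O(\lambda^{-1}\log(D_0/\sigma))$ beyond which this bound holds and
$\|\theta_k\|_{L^p}\le C\sigma/\lambda$. Set $w_{k_0}=0$ and
$w^+=(1-\lambda)w+d$. Then
\[
 w_k=\lambda\sum_{t\ge1}(1-\lambda)^{t-1}\sum_{j=\max\{k-t,k_0\}}^{k-1}d_j .
\]
The inner sum splits into at most $1+2\lambda t$ blocks of length at most
$1/\lambda$. Hence $\|w_k\|_{L^p}\le C\sigma^{-\eta}\beta'/\lambda$. The
difference $v=\theta-w\in V$ obeys
\[
 v^+=v-\alpha\lambda M^{-1}\Pi\nabla f(v+w)+\lambda w .
\]
On $V$, the function $f$ is minimized at $0$, so $F=\sqrt{f-f(0)}$ is Lipschitz
and comparable to the norm. Since $I\preceq M^{-1}\preceq2I$ and
$\alpha L\le1/2$, the descent lemma gives
\[
 F^2\big(v-\alpha\lambda M^{-1}\Pi\nabla f(v)\big)
 \le F^2(v)-\tfrac{\alpha\lambda}2\|\Pi\nabla f(v)\|^2
 \le(1-\alpha\lambda\mu)F^2(v).
\]
Thus $F(v^+)\le(1-\alpha\lambda\mu/2)F(v)+C\lambda\|w\|$. As $\beta'\ge\sigma^2$,
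a further $C\lambda^{-1}\log(1/\sigma)$ steps give
$\|v_k\|_{L^p}\le C\sigma^{-\eta}\beta'/\lambda$. This proves
$\mathcal H(\beta')$.

\emph{Step 3: iteration.} Lemmas~\ref{lem:fast} and~\ref{lem:slow} give
$\mathcal H(\sigma)$. After $m$ improvements,
$\beta=\max\{\beta_*,\sigma^{2-(1-\nu)^m}\}\le\beta_*\sigma^{-(1-\nu)^m}$. Any
given $\eta$ requires only finitely many of them, so
$\theta_k=\tO(\beta_*/\lambda)$. Finally,
$\|x_i-x^*_\lambda\|\le\|\theta\|+C\|z\|$, and Lemma~\ref{lem:bias} applies.
\end{proof}

\begin{remark}
If every $g_i$ is convex, then every $g_i$ is affine along $V$ and
$\Pi\nabla g_i$ is constant. In that case
$\Delta s=-\alpha\Pi(\lambda\nabla f(s)+\sigma\bar\xi)+\tO(\lambda\sigma)$.
Step~2 with $\theta=s$ and $M=I$ then gives \eqref{eq:floor} without its last
term. That term is therefore due to local nonconvexity alone.
\end{remark}

It remains to prove \eqref{eq:cancel}. Each entry of $\chi$ contains a derivative
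or a difference along $V$, so smoothing along $V$ makes it small.

\begin{lemma}\label{lem:smooth}
Let $m=\sigma+\|\zeta\|$, and let $\mathcal P_r$ act on $s\in V$. Then
$\|\nabla_{s,\zeta}\chi\|\le C\sigma^{\nu-1}m$, and for all $r>0$,
\[
 \|\mathcal P_r\chi\|\le Cr^{\nu-1}m^2,\qquad
 \|\nabla_\zeta\mathcal P_r\chi\|\le Cr^{\nu-1}m,\qquad
 \|\nabla_s\mathcal P_r\chi\|\le Cr^{\nu-2}m^2 .
\]
\end{lemma}
\begin{proof}
Differentiating \eqref{eq:chi} produces differences of Hessians, of size
$Cm^\nu\le C\sigma^{\nu-1}m$, and derivatives of $Q^i$ multiplied by entries of
$\zeta$. The first claim follows from \eqref{eq:heat}.

The operator $\mathcal P_r$ commutes with translations, derivatives and
$\mathcal P_\sigma$. Hence $\mathcal P_r\chi$ is \eqref{eq:chi} with $g_i$
replaced by $\varphi=\mathcal P_rg_i$. For a unit vector $v\in V$, the
$v$-component of its first entry is
\[
 \big[\partial_v\varphi(s+\delta)-\partial_v\varphi(s)
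 -\langle\nabla\partial_v\varphi(s),\delta\rangle\big]
 +v^\top(\nabla^2\varphi-\mathcal P_\sigma\nabla^2\varphi)(s)\,\delta ,
 \qquad\delta=u+x_i^\dagger .
\]
By \eqref{eq:heat}, $\|\nabla^2\partial_v\varphi\|\le Cr^{\nu-1}$ on $\R^d$ and
$\|\nabla^2\varphi-\mathcal P_\sigma\nabla^2\varphi\|\le C\sigma r^{\nu-1}$. This
gives the bounds on the value and on the $\zeta$-gradient. The other two entries
obey the same bounds, because $\Delta s\in V$ and $\nabla^2\varphi$ is
$Cr^{\nu-1}$-Lipschitz along $V$. Differentiating in $s$ replaces $\varphi$ by
$\partial_{v'}\varphi$. The second bound in \eqref{eq:heat} then gives the last
claim.
\end{proof}

\begin{theorem}\label{thm:cancel}
Let $0<\nu\le1/2$ and $\beta_*\le\beta\le\sigma$. Then $\mathcal H(\beta)$
implies \eqref{eq:cancel}.
\end{theorem}
\begin{proof}
Put $t_\beta=(\sigma/\beta)^2\in[1,1/\lambda]$. For $t\le t_\beta$ we have
\begin{equation}\label{eq:scales}
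 \beta t\le r_t\le\sigma^2/\beta\le1,\qquad \beta r_t^\nu\le\beta',\qquad
 \sigma^2r_{t_\beta}^{\nu-1}\le\beta' .
\end{equation}

\emph{Step 1: freezing the fast dynamics.} We have
$\|\nabla b(s)\|\le\lambda L\|s\|=\tO(\beta)$. Linearizing the $\nabla g_i$ in
\eqref{eq:split} therefore gives
\[
 z^+=T(Q)z+\sigma N(Q)\Xi+\tO(\sigma^{1+\nu}+\beta),
\]
with $T$ and $N$ polynomial in $Q$. By \eqref{eq:ds}, $\Delta s$ has an expansion
of the same form. The matrix $T(Q)$ is the noiseless update for $\lambda=0$ and
$g_i(x)=\frac12x^\top Q^ix$. The last three rows of \eqref{eq:q}, with $q_1=0$,
show that it contracts the norm $\max_{2\le j\le4}q_j/\kappa_j$ uniformly on
$\mathcal K$.

Choose a positive integer $\ell=O(\log(1/\sigma))$ with $\|T(Q)^\ell\|\le\sigma$
on $\mathcal K$. Over $2\ell$ steps, $Q_k$ changes by $\tO(\sigma^\nu)$.
Unrolling $\ell$ steps thus gives
\begin{equation}\label{eq:zeta}
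 \zeta_k=\hat\zeta(Q_{k-2\ell})+\tO(\sigma^{1+\nu}+\beta).
\end{equation}
Here $\hat\zeta(Q)$ is linear in $\sigma\Xi(k-\ell),\dots,\sigma\Xi(k)$, with
coefficients that are bounded and Lipschitz in $Q$. Its supremum and its
Lipschitz constant on $\mathcal K$ are $\tO(\sigma)$. Let $\hat z(Q)$ be its
first component.

\emph{Step 2: freezing the slow dynamics.} For $t\le t_\beta$, equations
\eqref{eq:slow}, \eqref{eq:H} and \eqref{eq:scales} give
$\theta_k-\theta_{k-t}=\tO(r_t)$. The same bound holds for $s$. Applying
Lemma~\ref{lem:burk} to
$\sum_j(M(Q_j)^{-1}-M(Q_{k-t})^{-1})\Pi\bar\xi(j)$, we obtain
\begin{equation}\label{eq:freeze}
\begin{aligned}
 Q_k-Q_{k-t}&=\tO(r_t^\nu),\\
 \theta_k-\theta_{k-t}&=-\alpha\sigma M(Q_{k-t})^{-1}
 \sum_{j=k-t}^{k-1}\Pi\bar\xi(j)+\tO(r_t^{1+\nu}+\beta t).
\end{aligned}
\end{equation}
These bounds also hold for $t\le2\ell$, by estimating term by term.

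For $t\ge2\ell$, and with $Q=Q_{k-t}$, define
\[
 \hat s^{\,t}=\theta_{k-t}-\alpha\sigma M(Q)^{-1}\sum_{j=k-t}^{k-1}\Pi\bar\xi(j)
 -K(Q)\hat z(Q),\qquad \Psi^t=\Omega(Q)\chi(\hat s^{\,t},\hat\zeta(Q)).
\]
By \eqref{eq:zeta} and \eqref{eq:freeze},
$s_k-\hat s^{\,2\ell}=\tO(\sigma^{1+\nu}+\beta)$. The first bound of
Lemma~\ref{lem:smooth} now gives
\begin{equation}\label{eq:a}
 \psi_k-\Psi^{2\ell}=\tO\big(\sigma^\nu(\sigma^{1+\nu}+\beta)\big)=\tO(\beta').
\end{equation}

\emph{Step 3: comparing two scales.} Let
$S=\alpha\sigma\sum_{j=k-t}^{k-\ell-1}\Pi\bar\xi(j)$. Condition on the noise
before time $k-t$ and from time $k-\ell$ on. Then $S$ is still Gaussian on $V$,
with covariance comparable to $r_t^2I$. With $Q'=Q_{k-2t}$ we can write
\[
 \hat s^{\,t}=y-M(Q)^{-1}S,\qquad \hat s^{\,2t}=y'-M(Q')^{-1}S,
\]
where $y,y',Q,Q'$ and the function $\hat\zeta$ are fixed by the conditioning.

For a small constant $c_0$, the matrix
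$r_t^{-2}\operatorname{Cov}(M(Q)^{-1}S)-c_0^2I$ is uniformly positive definite on
$V$. Its square root $\Theta(Q)$ is therefore bounded and Lipschitz in $Q$.
Integrating out $S$ turns $\Psi^t$ into
\begin{equation}\label{eq:int}
 \Omega(Q)\,\E_\omega\big[(\mathcal P_{c_0r_t}\chi)
 \big(y+r_t\Theta(Q)\omega,\ \hat\zeta(Q)\big)\big],
\end{equation}
and $\Psi^{2t}$ into the same expression at $(y',Q')$. By Lemma~\ref{lem:smooth},
\begin{equation}\label{eq:b}
 \E_{k-t}\Psi^t=\tO(\sigma^2r_t^{\nu-1}).
\end{equation}
If $t\le t_\beta$, then \eqref{eq:freeze} on the window from $k-2t$ to $k-t$
gives $Q-Q'=\tO(r_t^\nu)$ and $y-y'=\tO(r_t^{1+\nu}+\beta t)$. In \eqref{eq:int}
we change $\Omega$, the first argument and the second argument in turn.
Lemma~\ref{lem:smooth} gives
\begin{align}
 \E_{k-t}(\Psi^t-\Psi^{2t})
 &=\tO\Big(r_t^\nu\,\sigma^2r_t^{\nu-1}
 +\sigma^2r_t^{\nu-2}(r_t^{1+\nu}+\beta t)
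 +\sigma r_t^{\nu-1}\,\sigma r_t^\nu\Big)\nonumber\\
 &=\tO(\sigma^2r_t^{2\nu-1}+\beta r_t^\nu)=\tO(\beta').\label{eq:c}
\end{align}
The last step uses \eqref{eq:scales} and
$\sigma^2r_t^{2\nu-1}\le\sigma^{1+2\nu}$, which holds because $\nu\le1/2$.

\emph{Step 4: telescoping.} Given $t$, put $t_1=\min\{t,t_\beta\}$. If
$t_1<2\ell$, then $\psi_k=\tO(\sigma^{1+\nu})=\tO(\sigma^2r_{t_1}^{\nu-1})$.
Otherwise let $t_2=2^m\ell$ be the largest number of this form not exceeding
$t_1$, and write
\[
 \psi_k=(\psi_k-\Psi^{2\ell})+\sum_{j=1}^{m-1}
 (\Psi^{2^j\ell}-\Psi^{2^{j+1}\ell})+\Psi^{t_2}.
\]
There are $O(\log(1/\sigma))$ terms. Apply $\E_{k-t}$, and use the tower property
with \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:c}. In both cases
$\E_{k-t}\psi_k=\tO(\sigma^2r_{t_1}^{\nu-1}+\beta')$. By \eqref{eq:scales}, this
implies \eqref{eq:cancel}.
\end{proof}

\section{A WORST-CASE EXAMPLE}

In place of simulations, we analyze an example that attains \eqref{eq:floor}.

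\noindent\textbf{Rank-Deficient Regression with Zero-Sum Ripples}: Let $d=2$,
$\Sigma_i=\tau_iI$ and $\vartheta_i=2\pi i/3$. For $x=(x^{(1)},x^{(2)})$ take
\begin{equation}\label{eq:ex}
 f_i(x)=\tfrac12\|x-(0,1)\|^2,\qquad
 g_i(x)=\tfrac12(x^{(2)})^2+
 \begin{cases}\epsilon\sigma^2\sin(x^{(1)}/\sigma+\vartheta_i),&i\le3,\\
 0,&i>3.\end{cases}
\end{equation}
The ripples sum to zero, so $g(x)=\frac12(x^{(2)})^2$ and $x^*=0$. If
$0\le\epsilon\le\sigma^\nu/2$, Assumptions~\ref{as:fun} and~\ref{as:hol} hold
with $L=\mu=1$.

If $H$ is regarded as an input to \eqref{eq:alg}, then $H(k-l)$ enters $X(k)$
with coefficient $-\alpha G_l$, where
\[
 G_1=I,\qquad G_l=lA^{l-1}-(l-1)A^{l-2}\quad(l\ge2).
\]
Set $G_l=0$ for $l\le0$. For $l\ge1$ we have $G_l\one=\one$, and $G_l\to J$
geometrically. Define vectors $v_{ij}(l)\in\R^n$ and a number $\Lambda(\tau)$ by
\begin{align*}
 v_{ij}(l)_q&=\sum_{m\ge1}\big(G_m^{iq}-G_{m-l}^{jq}\big)^2,\\
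 \Lambda(\tau)&=\frac\alpha{2n}\sum_{i,j\le3}\sin(\vartheta_i-\vartheta_j)
 \sum_{l\ge1}G_l^{ij}\,e^{-\alpha^2\langle\tau,v_{ij}(l)\rangle/2}.
\end{align*}
The number $\Lambda$ will be the coefficient of the drift.

\begin{lemma}\label{lem:nonzero}
Let $n\ge3$ and $A\ne J$. The agents can be labeled so that $\Lambda(\tau)\ne0$
for almost every $\tau\in(0,\infty)^n$.
\end{lemma}
\begin{proof}
Let $P_a$ be the spectral projectors of $A$ on $\one^\perp$. Then
$G_m^\dagger=G_m-J=\sum_a\gamma_m(a)P_a$, where
$\gamma_m(a)=(1+(a-1)\partial_a)a^{m-1}$. Let
$\mathcal C=\sum_{m\ge1}G_m^\dagger\circ G_m^\dagger$, with $\circ$ the entrywise
product. Since $\sum_{m=1}^lG_m^\dagger=l(A^{l-1}-J)\to0$, expanding the square
gives
\begin{equation}\label{eq:v}
 v_{ij}(l)_q=\frac l{n^2}+\mathcal C^{iq}+\mathcal C^{jq}
 -2\sum_{m\ge1}(G_{m+l}^\dagger)^{iq}G_m^{jq}.
\end{equation}
The last sum tends to zero as $l\to\infty$. Differentiating the geometric series
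gives
\[
 \sum_{m\ge1}\gamma_m(a)\gamma_m(a')=\frac{2(1-a)(1-a')}{(1-aa')^3}>0 .
\]
Each $P_a\circ P_{a'}$ is positive semidefinite by the Schur product theorem.
Hence $\mathcal C\succeq c\,(I-J)\circ(I-J)\succeq c(1-2/n)I\succ0$.

Since $A\ne J$, there are an eigenvalue $a\ne0$ and an index $q$ such that column
$q$ of $P_a$ is nonzero. This column sums to zero, whereas column $q$ of
$\hat G=\sum_{m\ge1}a^{m-1}G_m$ sums to $1/(1-a)$. The two columns are thus
linearly independent, and we may label the agents so that
$\mathfrak d:=P_a^{1q}\hat G^{2q}-P_a^{2q}\hat G^{1q}\ne0$. By \eqref{eq:v},
$v_{12}(l)_q-v_{21}(l)_q$ is an exponential polynomial in $l\ge2$. Its
coefficient of $la^l$ is $2\mathfrak d(1-a)/a\neq0$. Therefore
$v_{12}(l)\ne v_{21}(l)$ for infinitely many $l$.

Up to scaling of $\tau$, the function $\Lambda$ is the absolutely convergent
Laplace transform of a signed measure with atoms at the points $v_{ij}(l)$,
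$i\ne j$. Suppose that $v_{12}(l)=v_{ij}(l')$ with $l$ large. Then $l'$ is large
too. Let $\mathbf e_i$ be the coordinate vectors and
$y=\mathbf e_1+\mathbf e_2-\mathbf e_i-\mathbf e_j$. By \eqref{eq:v},
$\mathcal Cy=(l'-l)\one/n^2+o(1)$. As $y\perp\one$, this gives
$y^\top\mathcal Cy=o(1)$. Hence $y=0$, and then $l'=l$.

So for large $l$ the atom at $v_{12}(l)$ can meet only the one at $v_{21}(l)$,
and infinitely often it does not. Its weight is nonzero because
$G_l^{12}\to1/n$. The measure is therefore nonzero. By uniqueness of Laplace
transforms, $\Lambda$ is a nonzero real-analytic function on $(0,\infty)^n$, and
its zero set is null.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge3$, $A\ne J$, $\nu\in[0,1]$, $d=2$, $L=\mu=1$,
$0<\alpha\le\alpha_0$ and $\Sigma_i=\tau_iI$. For almost every $\tau$ there is
$c>0$ with the following property. For all $\sigma\in(0,\frac12]$ and
$\lambda\in(0,1]$, some instance satisfying
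Assumptions~\ref{as:net}--\ref{as:hol} has, from every initial point,
\[
 \liminf_{k\to\infty}\|\bar x(k)-x^*\|_{L^2}\ge c\,\mathcal E_\nu(\sigma,\lambda).
\]
\end{theorem}
\begin{proof}
Use \eqref{eq:ex}, with $\Lambda=\Lambda(\tau)\ne0$. It suffices to obtain each
term of \eqref{eq:floor} for some admissible $\epsilon$. The two coordinates
evolve independently. The mean of $\bar x^{(2)}$ tends to $\lambda/(1+\lambda)$.
For $\epsilon=0$, the variance of $\bar x^{(1)}$ tends to
$\alpha\sigma^2\sum_i\tau_i/(n^2\lambda(2-\alpha\lambda))$. These facts give the
first two terms.

For the third, take $\epsilon=\epsilon_0\sigma^\nu$ with a small constant
$\epsilon_0\le1/2$. We may assume $\lambda\le\epsilon^2$, since otherwise the
third term is at most $\epsilon_0^{-2}$ times the second. Keep only the first
coordinate and divide it by $\sigma$. Then
\[
 H=\epsilon\phi(X)+\lambda X+\Xi,\qquad
 \bar x^+=(1-\alpha\lambda)\bar x-\alpha\epsilon\bar\phi(X)-\alpha\bar\xi ,
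\]
where $\phi_i(x)=\cos(x+\vartheta_i)$ for $i\le3$, $\phi_i=0$ otherwise, and
$\bar\phi(X)=\frac1n\sum_i\phi_i(x_i)$. Let $k$ be large. The last recursion
gives $\|\lambda\bar x\|_{L^2}\le C(\epsilon+\sqrt\lambda)\le C\epsilon$. By
Lemma~\ref{lem:fast}, $X^\dagger$, $U$ and $\Delta X$ are $O(1)$ in $L^2$.

Put $t=\lceil\epsilon^{-1/4}\rceil$. Let $\tilde X$ start from the same state at
time $k-t$ and follow \eqref{eq:alg} with $H=\Xi$. On this window,
$X-\tilde X=O(\epsilon t)$ and $\lambda X=\lambda\bar x(k-t)+O(\lambda t)$ in
$L^2$. Inserting these bounds in the input representation gives
\[
 X(k)-\tilde X(k)=-\alpha\epsilon\sum_{l=1}^tG_l\,\phi(\tilde X(k-l))
 -\alpha t\lambda\bar x(k-t)\one+O(\epsilon^2t^2).
\]
Expand $\phi_i(x_i(k))$ to first order around $\tilde x_i(k)$. The remainders are
$O(\epsilon^2t^2)=o(\epsilon)$ in $L^1$.

Given the state at time $k-t$, the process $\tilde X$ is Gaussian. Since
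$G_m\to J$, both $\tilde x_i(k)$ and $\tilde x_i(k)+\tilde x_j(k-l)$ have
variance at least $ct-C$. Their sines and cosines thus have conditional
expectation $O(e^{-c't})$. This makes the zeroth-order term and the term
containing $\lambda$ both $o(\epsilon)$ in expectation. It also disposes of the
first sine in
\[
 -2\phi_i'(x)\phi_j(y)=\sin(x+y+\vartheta_i+\vartheta_j)
 +\sin(x-y+\vartheta_i-\vartheta_j).
\]
We are left with
\[
 \E\bar\phi(X(k))=\frac{\alpha\epsilon}{2n}\sum_{i,j\le3}\sum_{l=1}^tG_l^{ij}\,
 \E\sin\big(\tilde x_i(k)-\tilde x_j(k-l)+\vartheta_i-\vartheta_j\big)
 +o(\epsilon).
\]
The difference $\tilde x_i(k)-\tilde x_j(k-l)$ has conditional variance at least
$cl-C$, so the summands are bounded by $Ce^{-c'l}$. For fixed $l$ and
$t\to\infty$, this variance tends to $\alpha^2\langle\tau,v_{ij}(l)\rangle$. The
conditional mean tends to zero in $L^2$, because the free response
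$A^mX-\alpha mA^{m-1}U$ approaches $\bar x$ geometrically and $X^\dagger,U$ are
bounded in $L^2$. By dominated convergence,
\[
 \E\bar\phi(X(k))=\epsilon(\Lambda+o(1))\qquad(\epsilon\to0),
\]
uniformly in $\lambda\le\epsilon^2$ and in all sufficiently large $k$.

Choose $\epsilon_0$ so that the $o(1)$ term is at most $|\Lambda|/2$ in absolute
value. The recursion for $\E\bar x$ then gives
$\liminf_k|\E\bar x(k)|\ge|\Lambda|\epsilon^2/(2\lambda)$. In the original units
this is $\frac12|\Lambda|\epsilon_0^2\,\sigma^{1+2\nu}/\lambda$.
\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{thm:lower}, let $\mathcal R(\sigma,\lambda)$ be
the supremum of $\limsup_k\|\bar x(k)-x^*\|_{L^2}$ over all instances. As
$\sigma\to0$:
\begin{enumerate}
\item for $\gamma>0$, $\mathcal R(\sigma,\sigma^\gamma)\to0$ if and only if
$\gamma<\min\{2,1+2\nu\}$;
\item $\inf_{0<\lambda\le1}\mathcal R(\sigma,\lambda)
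=\sigma^{\min\{2/3,\;1/2+\nu\}+o(1)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}. For the second claim,
$\mathcal E_\nu\ge c\max\{\sigma^{2/3},\sigma^{1/2+\nu}\}$ for every $\lambda$,
and this order is attained when $\lambda$ equals that maximum.
\end{proof}

At a fixed step size, accuracy $\varepsilon$ therefore requires batches of size
$\varepsilon^{-\max\{3,\,4/(1+2\nu)\}+o(1)}$ in the worst case. The exponent is
$4$ for Lipschitz gradients. It falls to the centralized value $3$ at $\nu=1/6$.

\section{CONCLUSIONS}

Without local convexity, BDASG still reaches its noise floor at a linear rate, but
the floor is higher. Noise produces a drift of worst-case order
$\sigma^{1+2\nu}$ along the lower-level solution set when $\nu\le1/2$, and the
regularization must dominate this drift. Half a derivative beyond bounded
Hessians is exactly what restores the centralized range of regularization
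exponents.

Several limits remain. The bounds differ by a factor $\sigma^{-o(1)}$, and we have
not tracked the dependence on the network, the dimension or the step size. The
worst-case instance depends on $\sigma$. The null set excluded in
Theorem~\ref{thm:lower} contains the case of exactly equal variances, for which
$\Lambda=0$ by symmetry. There we prove only the upper bound. We also leave open
the upper bound for general convex lower levels and for non-Gaussian noise.

\begin{thebibliography}{99}
\bibitem{gade} S.~Gade and N.~H. Vaidya, ``Private optimization on networks,'' in
\emph{American Control Conference}, 2018.
\bibitem{tak} A.~Tak and M.~Baranwal, ``On linear convergence of distributed
stochastic bilevel optimization over undirected networks via gradient
aggregation,'' arXiv:2511.18390, 2025.
\bibitem{pu} S.~Pu and A.~Nedi\'c, ``Distributed stochastic gradient tracking
methods,'' \emph{Math. Program.}, vol.~187, 2021.
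\bibitem{yousefian} F.~Yousefian, ``Bilevel distributed optimization in directed
networks,'' in \emph{American Control Conference}, 2021.
\bibitem{qiu} Y.~Qiu, F.~Yousefian, and B.~Zhang, ``Iteratively regularized
gradient tracking methods for optimal equilibrium seeking,'' arXiv:2411.18883,
2024.
\bibitem{kassing} S.~Kassing, S.~Weissmann, and L.~D\"oring, ``Controlling the
flow: Stability and convergence for stochastic gradient descent with decaying
regularization,'' arXiv:2505.11434, 2025.
\bibitem{koloskova} A.~Koloskova, T.~Lin, and S.~U. Stich, ``An improved analysis
of gradient tracking for decentralized machine learning,'' in \emph{NeurIPS},
2021.
\bibitem{xin} R.~Xin, U.~A. Khan, and S.~Kar, ``An improved convergence analysis
for decentralized online stochastic non-convex optimization,'' \emph{IEEE Trans.
Signal Process.}, vol.~69, 2021.
\bibitem{alghunaim} S.~A. Alghunaim and K.~Yuan, ``A unified and refined
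convergence analysis for non-convex decentralized learning,'' \emph{IEEE Trans.
Signal Process.}, vol.~70, 2022.
\bibitem{armacki} A.~Armacki, H.~Cai, and A.~H. Sayed, ``High-probability
convergence in decentralized stochastic optimization with gradient tracking,''
arXiv:2605.00281, 2026.
\bibitem{spectral} S.~A. Alghunaim, H.~Cai, and A.~H. Sayed, ``On the spectral
dependence of decentralized stochastic gradient tracking,'' arXiv:2611.07958,
2026.
\bibitem{chen} J.~Chen and A.~H. Sayed, ``On the learning behavior of adaptive
networks, Part II: Performance analysis,'' \emph{IEEE Trans. Inf. Theory},
vol.~61, 2015.
\bibitem{dieuleveut} A.~Dieuleveut, A.~Durmus, and F.~Bach, ``Bridging the gap
between constant step size stochastic gradient descent and Markov chains,''
\emph{Ann. Statist.}, vol.~48, 2020.
\bibitem{katzenberger} G.~S. Katzenberger, ``Solutions of a stochastic
differential equation forced onto a manifold by a large drift,'' \emph{Ann.
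Probab.}, vol.~19, 1991.
\bibitem{li} Z.~Li, T.~Wang, and S.~Arora, ``What happens after SGD reaches zero
loss? A mathematical framework,'' in \emph{ICLR}, 2022.
\bibitem{kushner} H.~J. Kushner, \emph{Approximation and Weak Convergence Methods
for Random Processes}. MIT Press, 1984.
\bibitem{fournier} N.~Fournier and J.~Printems, ``Absolute continuity for some
one-dimensional processes,'' \emph{Bernoulli}, vol.~16, 2010.
\bibitem{le} K.~L\^e, ``A stochastic sewing lemma and applications,''
\emph{Electron. J. Probab.}, vol.~25, 2020.
\bibitem{mcleish} D.~L. McLeish, ``A maximal inequality and dependent strong
laws,'' \emph{Ann. Probab.}, vol.~3, 1975.
\bibitem{flandoli} F.~Flandoli, E.~Issoglio, and F.~Russo, ``Multidimensional
stochastic differential equations with distributional drift,'' \emph{Trans. Amer.
Math. Soc.}, vol.~369, 2017.
\bibitem{reimann} P.~Reimann, ``Brownian motors: Noisy transport far from
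equilibrium,'' \emph{Phys. Rep.}, vol.~361, 2002.
\bibitem{burkholder} D.~L. Burkholder, ``Distribution function inequalities for
martingales,'' \emph{Ann. Probab.}, vol.~1, 1973.
\end{thebibliography}
\end{document}
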